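\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pf}{\mathbf{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\menu}{\mathcal{M}}
\newcommand{\Mut}{M_{\mathsf{ut}}}
\newcommand{\Mrk}{M_{\mathsf{rk}}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
{\bf\LARGE Pareto fronts without utilities:\\[3pt] Sharp bounds for preference learning\\[6pt] along multiple criteria}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When alternatives are scored by $k$ numerical objectives, no trade-off has to be fixed in advance: a small approximate Pareto set serves all trade-offs at once. We prove the corresponding theorem for pairwise comparisons, where there are no scores and preferences may be cyclic. In the multi-criteria model of Bhatia et al., a single lottery can guarantee a win probability of only $1/(2k)$ along every criterion. We show that every instance, however many objects it has, admits a menu of $O_k(\eps^{-2(k-1)})$ lotteries such that any opposing lottery is beaten by one menu item with probability at least $1/2-\eps$ along each of the $k$ criteria.

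This exponent is optimal, and it is twice the exponent for numerical objectives. The same phenomenon holds for every convex monotone target set with the tie vector in its interior: the worst-case menu size is the \emph{square} of its counterpart for utilities, up to a logarithmic factor that is sometimes necessary. The squaring occurs even if every individual rater is transitive. We also show, with constants independent of $k$, that the logarithm of the menu size needed for a win probability $\theta>1/(2k)$ is of order $k\log\frac{1}{1-2\theta}$. Finally, we determine the number of actively chosen comparisons needed to learn a small menu, up to a logarithmic factor. It is linear in the number of objects.
\end{abstract}

\section{Introduction}

Pairwise comparisons are a standard source of supervision in ranking, robotics and the alignment of language models. A difficulty known since Condorcet is that aggregated comparisons may be cyclic, so that each object loses to some other object. Randomization removes this difficulty: some lottery over the objects always beats every object with probability at least one half. It is called a maximal lottery~\cite{Fis84} or a von Neumann winner~\cite{DHSSZ15}.

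Bhatia et al.~\cite{BPBDW20} argued that comparisons should be collected separately along several criteria, since people combine criteria in non-linear ways. They observed that no lottery need be a von Neumann winner along all of the criteria. Their remedy is the \emph{Blackwell winner}: the designer specifies a target set of acceptable vectors of win probabilities, and selects the lottery whose worst-case distance to this set is smallest. The outcome depends heavily on the target set. In their user study, one target set produced a policy that beat the baseline, and the other produced a policy that lost to it. They close by asking whether the choice can be automated, and what changes when comparisons are elicited actively.

For numerical objectives, there is a classical way to avoid such a choice. One computes the Pareto front, and leaves the trade-off to the user. Papadimitriou and Yannakakis~\cite{PY00} showed that an approximate front always exists whose size does not depend on the number of alternatives. In this paper, we ask what remains of this theorem when only comparisons are available.

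\paragraph{The cost of committing to one lottery:}
Suppose that driving policy A always beats policy B on comfort, and B always beats A on speed. If a new policy uses A with probability $p$ and an incumbent uses it with probability $q$, then the new policy wins along the two criteria with probabilities $\frac12+\frac{p-q}{2}$ and $\frac12-\frac{p-q}{2}$. No value of $p$ guarantees more than $1/4$ along both criteria against all incumbents, and with $k$ criteria this figure falls to $1/(2k)$. On the other hand, suppose that we offer $\lceil 1/(4\eps)\rceil$ evenly spaced values of $p$. Then every incumbent can be replaced by an offered policy that loses at most $\eps$ along each criterion. The replacement is acceptable no matter how the user weighs comfort against speed.

This example is easy because each lottery has coordinates, which can be rounded to a grid. In general there are no such coordinates. Dominance need not be transitive, and a lottery is described only by its results against all $d$ objects. Rounding this description gives a menu whose size grows with $d$.

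\paragraph{Contributions:}
We show that the dependence on $d$ disappears, and we determine the sharp size of the menu. Our main result, Theorem~\ref{thm:square}, treats a general target set $S$. It identifies a geometric quantity $N(S)$ such that utilities require menus of size $N(S)$, whereas pairwise preferences require size $N(S)^2$, up to a logarithmic factor. For a win probability of $1/2-\eps$ along every criterion, the logarithm is absent and the two sizes are of order $\eps^{-(k-1)}$ and $\eps^{-2(k-1)}$. The menu is built by a fixed recipe from von Neumann winners of weighted combinations of the criteria.

Theorem~\ref{thm:tradeoff} gives the trade-off between size and guarantee uniformly in the number of criteria. In particular, the best win probability that $m$ lotteries can guarantee is of order $\min\{1,\log(2m)/k\}$. Theorem~\ref{thm:active} shows that the active sample complexity of learning a small menu is of order $d\,\eps^{-(k+1)}$, up to a logarithmic factor, and gives the corresponding rate for general target sets. Section~\ref{sec:frame} sets up the framework and Section~\ref{sec:main} states these results. Appendix~\ref{app:blackwell} gives a one-shot form of Blackwell's theorem that follows from our methods, and Appendix~\ref{app:proofs} contains the proofs.

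\section{Related work}

\paragraph{Winners along multiple criteria.}
Following Bhatia et al.~\cite{BPBDW20}, Zhang et al.~\cite{ZZGYSW26} developed an entropy-regularized Blackwell winner for fine-tuning language models, and Khalaf et al.~\cite{KWHSCP26} studied lotteries that are robust to the mixture of rater populations. These methods return a single lottery. Aziz et al.~\cite{ABB15} studied Pareto efficiency and weighted welfare for skew-symmetric bilinear utilities. Our Proposition~\ref{prop:complete} is in the spirit of their work.

\paragraph{Approximate Pareto sets.}
The theory initiated in~\cite{PY00} assumes that each alternative has a vector of objective values. The same is true of recent work on portfolios of aligned policies~\cite{KMNPTG26} and on Pareto covering numbers~\cite{WDSY26}. With comparison feedback, Shan et al.~\cite{SAR26} identify Pareto sets under Bradley--Terry models. Cheng et al.~\cite{CLXH26} allow arbitrary preference tensors and identify the undominated \emph{objects}. That set may be empty or may contain all $d$ objects, and identifying it can take order $d^2$ comparisons. We are not aware of an earlier bound on the size of an approximate Pareto set that holds for all preference tensors and is independent of $d$.

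\paragraph{Dominating sets.}
For a single electorate, Charikar et al.~\cite{CRW25} showed that there are $O(\eps^{-2})$ candidates such that any other candidate loses to one of them among a $1/2-\eps$ fraction of the voters. For $k$ deterministic rankings and non-random opponents, a finite menu follows from the box-covering theorem of B\'ar\'any and Lehel~\cite{BL87}. Our Lemma~\ref{lem:hinge} adapts to arbitrary tensors an idea from~\cite{CLRVW25}, which applies a convex function to the ranks induced by a lottery.

\paragraph{Approachability and finite adaptability.}
Blackwell~\cite{Bla56} bridged the gap between moving first and moving second in a vector-valued game by repeating the game; see also~\cite{ABH11}. A menu bridges it in a single play, and is an instance of finite adaptability in robust optimization~\cite{BC10}. The bounds of Kurtz~\cite{Kur24} on the number of policies in that setting grow with the dimension of the uncertainty, which here is the number of objects. Our construction uses the fixed-point argument for market equilibrium of Gale, Nikaido and Debreu~\cite{Deb56}, and iterated rounding in the manner of Beck and Fiala~\cite{BF81}.

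\section{Framework for Pareto menus}\label{sec:frame}

\subsection{Comparisons and target sets}

We use the model of~\cite{BPBDW20}, with $d$ objects and $k\ge2$ criteria. A \emph{preference tensor} $\Pf$ gives the probability $\Pf^j(x,y)=1-\Pf^j(y,x)$ that object $x$ beats object $y$ along criterion $j$. A \emph{lottery} is a point of the probability simplex $\Delta_d$. The score vector of two lotteries is $\Pf(\pi,\pi')=(\pi^\top\Pf^j\pi')_{j\in[k]}$. We write $\one$ for the all-ones vector, and
\[
\A(\pi,\pi'):=\Pf(\pi,\pi')-\tfrac12\one\in[-\tfrac12,\tfrac12]^k
\]
for the centered score, which is skew-symmetric. Inequalities between vectors are coordinatewise. For each weight vector $w\in\Delta_k$, the minimax theorem provides a von Neumann winner of $\Pf(w):=\sum_j w_j\Pf^j$. This is a lottery $\pi$ with $\ip{w}{\A(\pi,\pi')}\ge0$ for all $\pi'$.

Two subclasses serve as benchmarks. In a \emph{utility tensor}, we have $\A(x,y)=g(x)-g(y)$ for some vectors $g(x)\in\R^k$. This is the setting of classical multi-objective optimization. In a \emph{ranking tensor}, each criterion has a population of raters with strict rankings of the objects, and $\Pf^j(x,y)$ is the fraction who place $x$ above $y$, for $x\neq y$.

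A target set $S\subseteq[0,1]^k$ is \emph{valid} if it is nonempty, closed, convex and monotone. The last condition means that $z\in S$ and $z\le z'\le\one$ imply $z'\in S$. Define
\[
h(w):=\max_{z\in S}\ \ip{w}{\tfrac12\one-z},\qquad w\in\Delta_k,
\]
which is the largest weighted shortfall from a tie that $S$ tolerates. The function $h$ is convex and $\frac12$-Lipschitz in the $\ell_1$ norm. Separating a point from $S+\R^k_+$ shows that
\begin{equation}\label{eq:dual}
\Pf(\pi,\pi')\in S\quad\Longleftrightarrow\quad \ip{w}{\A(\pi,\pi')}\ge-h(w)\ \text{ for all }w\in\Delta_k .
\end{equation}

\subsection{Menus}

\begin{definition}
A lottery $\pi$ \emph{answers} a lottery $\pi'$ if $\Pf(\pi,\pi')\in S$. A set $\menu\subseteq\Delta_d$ is an \emph{$S$-menu} if every $\pi'\in\Delta_d$ is answered by some $\pi\in\menu$. We write $M(S)$ for the smallest $m$ such that every preference tensor, with any number of objects, has an $S$-menu of size at most $m$. Restricting to utility tensors and ranking tensors defines $\Mut(S)$ and $\Mrk(S)$.
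\end{definition}

An instance is achievable in the sense of~\cite{BPBDW20} exactly when it has a menu of size one. The all-half tensor has no menu unless $\frac12\one\in S$. Conversely, if $\frac12\one\in S$ then each lottery answers itself, and the question is how far this infinite menu can be compressed. Our principal target is the box $Q_\theta:=[\theta,1]^k$. We call a $Q_{1/2-\eps}$-menu an \emph{$\eps$-Pareto menu}.

\paragraph{Example: Comparison with Blackwell winners.}
Let $\rho$ be the $\ell_\infty$ distance and $S$ any valid set. The Blackwell winner attains the value $v^*(S)=\min_\pi\max_{\pi'}\rho(\Pf(\pi,\pi'),S)$. Since the opponent may copy $\pi$, we have $v^*(S)\ge\rho(\frac12\one,S)$. Now suppose that $\Pf(\pi,\pi')\ge(\frac12-\eps)\one$. By monotonicity,
\[
\rho(\Pf(\pi,\pi'),S)\le v^*(S)+\eps\qquad\text{for all valid sets }S\text{ simultaneously.}
\]
Thus one $\eps$-Pareto menu matches the guarantee of every Blackwell winner, and no target set has to be chosen. The price is that the item selected depends on the opponent. \hfill$\clubsuit$

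\paragraph{Example: Weighted combinations of the criteria.}
A Blackwell winner need not be a von Neumann winner for any weights. Against a given opponent, however, weighted winners are always enough.

\begin{proposition}\label{prop:complete}
For every tensor $\Pf$ and lottery $\pi'$, there are $w\in\Delta_k$ and a von Neumann winner $\pi$ of $\Pf(w)$ such that $\Pf(\pi,\pi')\ge\frac12\one$.
\end{proposition}

It does not suffice to keep one winner for each point of a fine grid of weights. In the driving example, all weights other than $(\frac12,\frac12)$ select pure A or pure B. A menu must therefore resolve both the weight and a mixture of the winners near that weight. We will see that in the worst case these two costs multiply. \hfill$\clubsuit$

\section{Size guarantees and active elicitation}\label{sec:main}

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to positive factors depending only on $k$. The letters $c$ and $C$ denote universal positive constants.

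\subsection{Upper and lower bounds for a general target set}

Let $S$ be a valid set with $\frac12\one$ in its interior. Then $\eps:=\min_w h(w)$ is positive, and we set $\bar\eps:=\max_w h(w)\le\frac12$. With $w$ uniformly distributed on $\Delta_k$, define
\begin{equation}\label{eq:N}
N=N(S):=\frac{\Pr\{h(w)\le2\eps\}}{\eps^{k-1}}\qquad\text{and}\qquad \bar N:=\E\big[h(w)^{-(k-1)}\big].
\end{equation}
The quantity $N$ counts, at resolution $\eps$, the weights along which the target is nearly at its most demanding.

\begin{theorem}\label{thm:square}
For every valid set $S$ with $\frac12\one$ in its interior, we have $\Mut(S)\asymp N$ and
\begin{equation}\label{eq:square}
N^2\ \lesssim\ \Mrk(S)\ \le\ M(S)\ \lesssim\ N\bar N\ \lesssim\ N^2\log(e\bar\eps/\eps).
\end{equation}
\end{theorem}

In words, passing from utilities to comparisons squares the size of the Pareto front. None of the constants depends on the number of objects or on the target set. Since the lower bound holds for ranking tensors, disagreement among perfectly transitive raters already causes the squaring. The logarithm cannot be dropped in general: Appendix~\ref{app:log} gives sets with $N\asymp1$ and $M(S)\gtrsim\log(1/\eps)$.

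For the box $Q_{1/2-\eps}$, the function $h$ is identically $\eps$, and we obtain matching bounds.

\begin{corollary}\label{cor:box}
For $\eps\in(0,\frac12]$, the worst-case size of an $\eps$-Pareto menu satisfies
\[
M(Q_{1/2-\eps})\asymp\Mrk(Q_{1/2-\eps})\asymp\eps^{-2(k-1)},\qquad\text{whereas}\qquad \Mut(Q_{1/2-\eps})\asymp\eps^{-(k-1)}.
\]
\end{corollary}

Other targets have other exponents. Suppose that $S$ requires the geometric mean of the win probabilities to be at least $\frac12-\eps$, where $\eps\le\frac14$. By the AM--GM inequality, $h(w)=\frac12-(\frac12-\eps)k(\prod_jw_j)^{1/k}$ in a fixed neighborhood of $\one/k$. Together with convexity, this gives $h(w)\asymp\eps+\|w-\one/k\|_2^2$. Hence $N\asymp\bar N\asymp\eps^{-(k-1)/2}$ and $M(S)\asymp\eps^{-(k-1)}$.

Each item of our menu mixes at most $k$ weighted von Neumann winners. The weights and the mixing coefficients depend only on $S$. Mixing all $k$-tuples from a grid of weights would give an exponent of order $k^2$ in Corollary~\ref{cor:box}. The sharp bound rests on two further facts: only \emph{neighboring} weights need to be mixed, and the coefficients can be rounded to a grid of about $N$ points that does not depend on the tensor.

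\subsection{Dependence on the number of criteria}

The constants in Theorem~\ref{thm:square} grow with $k$, so the theorem says little about moderate guarantees along many criteria. Our next result covers the whole range, from a single lottery to a nearly perfect tie.

\begin{theorem}\label{thm:tradeoff}
For every $k\ge2$, we have $M(Q_\theta)=1$ if $\theta\le\frac1{2k}$. For $\frac1{2k}<\theta<\frac12$, we have
\begin{equation}\label{eq:tradeoff}
c\,k\log\frac{1}{1-2\theta}\ \le\ \log M(Q_\theta)\ \le\ C\,k\log\frac{1}{1-2\theta}.
\end{equation}
\end{theorem}

One can read $\log_2M$ as the number of bits that must be known about the opponent. Up to constant factors, each of the first $k$ bits raises the guaranteed win probability by $1/k$ along every criterion. After that, each further $k$ bits reduce the remaining gap to $1/2$ by a constant factor.

The upper bound needs a different construction, because the number of neighboring $k$-tuples used for Theorem~\ref{thm:square} is too large. We instead smooth the weights by randomized rounding, and use a Jacobian estimate to show that a random smoothed weight answers any given opponent with probability $\eps^{O(k)}$.

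\subsection{Learning a menu from active comparisons}

We now suppose that $\Pf$ is unknown. In each round, the learner chooses a triple $(x,y,j)$ as a function of the past and observes an independent $\mathsf{Ber}(\Pf^j(x,y))$ outcome. A very fine net of $\Delta_d$ is a menu for every tensor, so the statistical problem is to find a \emph{small} menu.

\begin{theorem}\label{thm:active}
Let $S$ be a valid set with $\frac12\one$ in its interior.
\begin{enumerate}[label=(\alph*)]
\item For each $\delta\in(0,1)$, there is an algorithm that makes
\[
n\ \lesssim\ \frac{dN}{\eps^2}\log\frac{d}{\eps\delta}
\]
comparisons and returns $\lesssim N\bar N$ lotteries that form an $S$-menu with probability at least $1-\delta$.
\item There is a constant $C_k$ such that the following holds if $\eps\le1/300$ and $d\ge C_kN$. Suppose that an algorithm makes at most $n$ comparisons and returns at most $d/800$ lotteries, which for every tensor form an $S$-menu with probability at least $2/3$. Then $n\gtrsim dN/\eps^2$.
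\end{enumerate}
\end{theorem}

The two parts match up to the logarithm once $d$ exceeds a sufficiently large multiple of $N\bar N$. For $\eps$-Pareto menus, the rate is $d\,\eps^{-(k+1)}$. This is linear in $d$, whereas the passive plug-in bound of~\cite{BPBDW20} is quadratic. Note also that the sample complexity scales with $N$ and not with $N^2$. Only the weighted winners have to be learned, and the second factor in the size of the menu costs no data.

\section{Discussion and future work}

We have shown that a Pareto front of bounded size exists without utilities or transitivity, and that its size is essentially the square of the classical one. This gives a way to learn from multi-criteria comparisons without first choosing a target set.

Several questions remain. Corollary~\ref{cor:box} has the sharp exponent but constants that depend on $k$, while Theorem~\ref{thm:tradeoff} is uniform in $k$ but loses a constant factor in the exponent. Does a bound of $(C/\eps)^{2(k-1)}$ hold with a universal $C$? Our bounds concern the worst case. Can one learn a menu whose size is close to the smallest possible for the tensor at hand? Finally, which assumptions on the raters restore the exponent $k-1$?

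\appendix

\section{A one-shot form of Blackwell's theorem}\label{app:blackwell}

Consider a finite two-player game with payoffs $r(x,y)\in[0,1]^k$, extended bilinearly to mixed actions. Blackwell~\cite{Bla56} proved that a closed convex set $S$ is approachable in the repeated game if and only if for each mixed $y$ there is a mixed $x$ with $r(x,y)\in S$. The next result shows that repetition can be replaced by $O(k\log(1/\eps))$ bits of information about $y$, regardless of the number of actions.

\begin{proposition}
A closed convex set $S\subseteq[0,1]^k$ is approachable if and only if, for every $\eps\in(0,\frac12]$, there is a list of at most $\eps^{-Ck}$ mixed actions such that for each mixed $y$, some listed $x$ has $r(x,y)$ within $\ell_\infty$ distance $\eps$ of $S$.
\end{proposition}

\begin{proof}
The existence of such lists implies Blackwell's condition by compactness. Conversely, suppose that the condition holds. For $w=(w^+,w^-)\in\R^{2k}_+$, put $v=w^+-w^-$, and let $s_w$ minimize $\ip{v}{\cdot}$ over $S$. By the minimax theorem, some $x_w$ satisfies $\ip{v}{r(x_w,y)-s_w}\ge0$ for all $y$. Therefore, for each $y$, the map
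\[
z(w)=\tfrac12\big(r(x_w,y)-s_w,\ s_w-r(x_w,y)\big)
\]
satisfies the hypothesis of Lemma~\ref{lem:field} below, in dimension $2k$. Apply that lemma with accuracy $\eps/2$, and list the actions $\E_{\nu_i}[x_w]$. For each $y$, one of them has payoff within $\eps$ of $\E_{\nu_i}[s_w]\in S$.
\end{proof}

\section{Proof of main results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:complete}}

Let $\mathsf{vN}(w)$ be the set of von Neumann winners of $\Pf(w)$. The correspondence
\[
(\pi,w)\mapsto \mathsf{vN}(w)\times\arg\min_{v\in\Delta_k}\ip{v}{\A(\pi,\pi')}
\]
has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $(\pi,w)$. At this point, $\min_j\A^j(\pi,\pi')=\ip{w}{\A(\pi,\pi')}\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:square}}

Let $w_0$ minimize $h$, and put $H:=\{w\in\Delta_k: h(w)\le2\eps\}$. We first describe the geometry of this convex set, and then prove the upper and lower bounds.

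\subsubsection{Geometry of the target set}

\begin{lemma}\label{lem:geom}
There are a point $\bar w$, an orthonormal basis $b_1,\dots,b_{k-1}$ of $\one^\perp$, and numbers $a_1\ge\dots\ge a_{k-1}\gtrsim\eps$ with $\prod_i(a_i/\eps)\asymp N\ge1$, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item The box $B:=\{\sum_i s_ib_i:|s_i|\le a_i\}$ satisfies $\bar w+B\subseteq H$.
\item Put $\eta_i:=\eps/(4k^{5/2}a_i)$. If $e\in\R^k$ satisfies $\ip{w_0}{e}\ge0$ and $|\ip{b_i}{e}|\le\eta_i$ for all $i$, then $\ip{w}{e}\ge-h(w)/2$ for all $w\in\Delta_k$.
\item We have $\bar N\lesssim N\log(e\bar\eps/\eps)$ and $\E[h(w)^{-(k+1)}]\lesssim N/\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By John's theorem, a convex body in dimension $k-1$ contains an ellipsoid whose dilation by $k-1$ about its center contains the body. Inscribing a box in this ellipsoid gives
\[
\bar w+B\subseteq H\subseteq\bar w+k^{3/2}B .
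\]
This proves (a) and the relation $\prod_i(a_i/\eps)\asymp N$. By the Lipschitz property, $H\supseteq w_0+\eps(\Delta_k-w_0)$. Hence $a_i\gtrsim\eps$ and $N\ge1$.

By convexity of $h$,
\begin{equation}\label{eq:shrink}
h(w)\le t\quad\Longrightarrow\quad w_0+\frac{\eps}{t}(w-w_0)\in H .
\end{equation}
Taking $t=h(w)$ gives $|\ip{b_i}{w-w_0}|\le2k^{3/2}a_ih(w)/\eps$. Part (b) now follows from the identity $\ip{w}{e}=\ip{w_0}{e}+\sum_i\ip{b_i}{w-w_0}\ip{b_i}{e}$.

Implication~\eqref{eq:shrink} also shows that $V(t):=\Pr\{h(w)\le t\}\le Nt^{k-1}$ for all $t\ge\eps$. Since $V(\bar\eps)=1$, we obtain
\begin{align*}
\bar N&=\bar\eps^{\,-(k-1)}+(k-1)\int_\eps^{\bar\eps}t^{-k}V(t)\,dt\le N\big(1+(k-1)\log(\bar\eps/\eps)\big),\\
\E[h(w)^{-(k+1)}]&=(k+1)\int_\eps^\infty t^{-k-2}V(t)\,dt\le\frac{(k+1)N}{2\eps^2}.\qedhere
\end{align*}
\end{proof}

Next we choose a net of weights whose spacing is proportional to $h$. For $u\in\Delta_k$, let $O_u:=\{w\in\Delta_k:\|w-u\|_1<h(u)/8\}$. On this set, $|h(w)-h(u)|\le h(u)/16$.

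\begin{lemma}\label{lem:net}
There is a finite set $W\subset\Delta_k$ such that the sets $O_u$, $u\in W$, cover $\Delta_k$, and each of them meets $\lesssim1$ others. Moreover, $|W|\lesssim\bar N$ and $\sum_{u\in W}h(u)^{-2}\lesssim N/\eps^2$.
\end{lemma}

\begin{proof}
Take $W$ maximal subject to $\|u-v\|_1\ge\min\{h(u),h(v)\}/8$ for distinct $u,v\in W$. It is finite because $h\ge\eps$, and maximality gives the covering property.

Let $O'_u$ be the open $\ell_1$ ball in $\Delta_k$ of radius $h(u)/20$ about $u$. These balls are disjoint. Indeed, if $O'_u$ meets $O'_v$ and $h(u)\le h(v)$, then $\|u-v\|_1<(2h(u)+\frac12\|u-v\|_1)/20$, which forces $\|u-v\|_1<h(u)/8$. Up to a null set, $O'_u$ contains $u+\frac{h(u)}{40}(\Delta_k-u)$, so its probability is at least $(h(u)/40)^{k-1}$. It follows that
\[
\sum_{u\in W}h(u)^{-p}\lesssim\E\big[h(w)^{-(k-1+p)}\big]\qquad\text{for }p\in\{0,2\}.
\]
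With Lemma~\ref{lem:geom}(c), this gives the last two claims. Finally, if $O_v$ meets $O_u$, then $h(v)\asymp h(u)$ and $O'_v$ lies within distance $h(u)$ of $u$. Comparing volumes bounds the number of such $v$.
\end{proof}

\subsubsection{Upper bounds}

Call a tuple $(u_1,\dots,u_k)\in W^k$ \emph{local} if the sets $O_{u_i}$ have a common point; repetitions are allowed. By Lemma~\ref{lem:net}, there are $\lesssim\bar N$ local tuples. Put $\tau_i:=\eta_i/k^3$, so that $\tau_1\le\dots\le\tau_{k-1}$, and let
\[
\Lambda:=\{\lambda\in\Delta_k:\lambda_i\in\tau_i\Z\text{ for }i=1,\dots,k-1\}.
\]
Since $a_i\gtrsim\eps$, we have $|\Lambda|\le\prod_i(1+1/\tau_i)\lesssim N$. The bound $M(S)\lesssim N\bar N$ therefore follows by applying the next lemma to exact von Neumann winners.

\begin{lemma}\label{lem:menu}
Suppose that the lotteries $(\pi_u)_{u\in W}$ satisfy
\begin{equation}\label{eq:approx}
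\ip{u}{\A(\pi_u,\pi')}\ge-h(u)/4\qquad\text{for all }\pi'\in\Delta_d .
\end{equation}
Then the lotteries $\sum_{i=1}^k\lambda_i\pi_{u_i}$, where $(u_1,\dots,u_k)$ is local and $\lambda\in\Lambda$, form an $S$-menu.
\end{lemma}

\begin{proof}
Fix $\pi'$ and write $z_u:=\A(\pi_u,\pi')$.

\emph{Step 1: A local mixture with slack.} For $w\in O_u$, we have
\[
\ip{w}{z_u}\ge-\frac{h(u)}4-\frac{h(u)}{16}\ge-\frac{h(w)}2 .
\]
Let $(\phi_u)$ be a continuous partition of unity with $\phi_u=0$ outside $O_u$, and put $Z(w):=\sum_u\phi_u(w)z_u$. Then $\ip{w}{Z(w)}+h(w)/2\ge0$ for all $w$. Since $h$ is convex and continuous, Kakutani's theorem applies to the correspondence
\[
w\mapsto\arg\min_{v\in\Delta_k}\big\{\ip{v}{Z(w)}+h(v)/2\big\}.
\]
At a fixed point $w^*$, the minimum is attained at $v=w^*$ and is therefore nonnegative. Thus
\begin{equation}\label{eq:slack}
\ip{w}{Z(w^*)}\ge-h(w)/2\qquad\text{for all }w\in\Delta_k .
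\end{equation}
The vector $Z(w^*)$ is a convex combination $\sum_l\lambda_lz_{u_l}$ in which every $O_{u_l}$ contains $w^*$. By repeating an index with coefficient zero, we may assume that there are at least $k$ terms.

\emph{Step 2: Rounding.} Regard $L_0(\lambda):=\ip{w_0}{\sum_l\lambda_lz_{u_l}}$ and $L_i(\lambda):=\ip{b_i}{\sum_l\lambda_lz_{u_l}}$, $1\le i<k$, as linear functions of the coefficients. We move $\lambda$ along a sequence of nonzero directions that preserve $\sum_l\lambda_l$. The sign of each direction is chosen so that $L_0$ does not decrease.

While there are more than $k$ terms, some such direction also preserves $L_1,\dots,L_{k-1}$. Move along it until a coefficient is zero, and discard that term.

When $k$ terms remain, declare all coefficients free, and do the following for $r=k,k-1,\dots,2$. There are $r$ free coefficients, so some direction supported on them preserves the sum and $L_1,\dots,L_{r-2}$. Move along it until some free coefficient first lies in $\tau_{r-1}\Z$, which may require no movement, and freeze that coefficient. No free coefficient crosses a point of this grid. Hence each stays nonnegative and changes by at most $\tau_{r-1}$. This stage changes $L_i$ only if $i\ge r-1$, and then by at most $k^{3/2}\tau_{r-1}\le k^{3/2}\tau_i$.

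After reordering the terms, we have a local tuple and a vector $\lambda\in\Lambda$. The total change $e:=\sum_l\lambda_lz_{u_l}-Z(w^*)$ satisfies $\ip{w_0}{e}\ge0$ and $|\ip{b_i}{e}|\le k^{5/2}\tau_i\le\eta_i$. Combining Lemma~\ref{lem:geom}(b) with~\eqref{eq:slack} and~\eqref{eq:dual} shows that the corresponding lottery answers $\pi'$.
\end{proof}

For a utility tensor, we use the gridding idea of~\cite{PY00}. The set $F$ of mean utility vectors of lotteries is compact and has $\ell_\infty$ diameter at most $1/2$. Cover it by $\lesssim\prod_i(1+1/\eta_i)\lesssim N$ closed cells, on each of which $\ip{b_i}{\cdot}$ varies by at most $\eta_i$ for every $i$. From each cell that meets $F$, keep a lottery whose mean utility maximizes $\ip{w_0}{\cdot}$ in that cell. By Lemma~\ref{lem:geom}(b), it answers every lottery in the cell. Hence $\Mut(S)\lesssim N$.

\subsubsection{Lower bounds}\label{app:lower}

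The construction starts from a game whose objects are weight vectors, and in which each weight vector wins when it is used to combine the criteria. For $u,v\in\Delta_k$, define $D(u,v)\in[-2,2]^k$ by
\[
D^j(u,v):=\sign(u_j-v_j)-\sum_{i=1}^k\min\{u_i,v_i\}\sign(u_i-v_i).
\]
This function is skew-symmetric, and
\begin{equation}\label{eq:D}
\ip{u}{D(u,v)}=\sum_i(u_i-v_i)_+=\tfrac12\|u-v\|_1 .
\end{equation}
Let $U$ be a maximal subset of $\bar w+\frac12B$ whose points are at pairwise $\ell_1$ distance at least $600k\eps$. Since $a_i\gtrsim\eps$, comparing volumes gives $|U|\asymp N$. Note that $h(u)\le2\eps$ for all $u\in U$.

\paragraph{The instance.} For each $u\in U$, create a block of objects $(u,s)$, where $s\in\{-1,1\}^{k-1}$. Put
\[
g(u,s):=\frac1{8k}\sum_{i=1}^{k-1}s_i\big(b_i-\ip{u}{b_i}\one\big).
\]
Then $\|g(u,s)\|_\infty\le\frac14$, $\ip{u}{g(u,s)}=0$ and $\ip{b_i}{g(u,s)}=s_i/(8k)$. Define
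\begin{equation}\label{eq:hard}
\A\big((u,s),(v,s')\big):=\frac1{k+2}\Big(\tfrac12D(u,v)+\mathbb I[u=v]\big(g(u,s)-g(u,s')\big)\Big).
\end{equation}

We check that this is a ranking tensor. The centered matrices of distributions over strict rankings form a polytope $\mathcal R$, which is symmetric under negation. It has three further properties.
\begin{enumerate}[label=(\roman*)]
\item It contains $\frac12\sign(f(x)-f(y))$ for every real function $f$: sort by $f$ and break ties at random.
\item It contains $f(x)-f(y)$ whenever $|f|\le\frac14$: apply (i) to $\mathbb I[f>t]$ and average over $t\in[-\frac14,\frac14]$.
\item Given a partition of the objects, it is closed under setting all entries between different parts to zero: order the parts at random, and keep the ranking within each part.
\end{enumerate}
By (i), it contains $\frac12\sign(u_j-v_j)$. By (i) and (iii), it contains
\[
\tfrac12\min\{u_i,v_i\}\sign(u_i-v_i)=\int_0^1\mathbb I[u_i>t,\ v_i>t]\cdot\tfrac12\sign(u_i-v_i)\,dt .
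\]
By (ii) and (iii), it contains each coordinate of the last term in~\eqref{eq:hard}. So $\A^j$ is an average of $k+2$ members of $\mathcal R$, as required.

\paragraph{Each lottery serves one block.} Fix $u\in U$. For $t\in[-1,1]^{k-1}$, let $q_{u,t}$ be a lottery on block $u$ under which $s$ has mean $t$. Suppose that $\pi$ answers $q_{u,t}$. Write $z:=\A(\pi,q_{u,t})$, and let $\alpha$ be the mass that $\pi$ places on block $u$. By~\eqref{eq:dual} and~\eqref{eq:D},
\[
-2\eps\le\ip{u}{z}\le-(1-\alpha)\frac{600k\eps}{4(k+2)}\le-75(1-\alpha)\eps .
\]
Therefore $\alpha>1/2$. Different blocks thus need different menu items.

\paragraph{Each block needs many lotteries.} The weights $u\pm\frac12a_ib_i$ belong to $H$, so $\ip{u}{z}\pm\frac12a_i\ip{b_i}{z}\ge-2\eps$. Since $\ip{u}{z}\le0$, it follows that $|\ip{b_i}{z}|\le4\eps/a_i$. On the other hand,
\[
\ip{b_i}{z}=c_i-\frac{\alpha\,t_i}{8k(k+2)},
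\]
where $c_i$ depends on $\pi$ and $u$ but not on $t$. The set of $t$ for which $\pi$ answers $q_{u,t}$ therefore has volume $\lesssim\prod_i(\eps/a_i)\asymp1/N$. Each block needs $\gtrsim N$ items, and so $\Mrk(S)\gtrsim|U|N\asymp N^2$.

A single block is a utility tensor, so the same argument gives $\Mut(S)\gtrsim N$. Together with Lemma~\ref{lem:geom}(c), this completes the proof of Theorem~\ref{thm:square}. \qed

\subsubsection{The logarithmic factor is sometimes necessary}\label{app:log}

Let $k=2$, $\eps\le1/200$ and $S=\{z\in[0.49,1]^2:z_1+z_2\ge1-2\eps\}$. Then $h(w)=\eps+(0.01-\eps)|w_1-w_2|$, so $N\le200$. As objects, take the weights $u$ with $u_1-u_2=2^{-l}\ge100\eps$ for $l=0,1,\dots$, and let $\A=D/4$. The $l$-th object $u$ has $h(u)\le0.02\cdot2^{-l}$. By~\eqref{eq:D}, every other object $v$ has $\ip{u}{\A(v,u)}\le-2^{-l}/16$. A lottery that answers $u$ must therefore place mass at least $0.68$ on $u$. Hence $M(S)\ge\log_2\frac1{100\eps}$.

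\subsection{Proof of Theorem~\ref{thm:tradeoff}}

The upper bound uses two lemmas, which we prove at the end of this subsection.

\begin{lemma}\label{lem:field}
For each $r\ge1$ and $\eps\in(0,\frac12]$, there are a finite set $W\subset\R^r_+$ and distributions $\nu_1,\dots,\nu_m$ on $W$, with $\log m\le Cr\log(1/\eps)$, that have the following property. If $z:W\to[-\frac12,\frac12]^r$ satisfies $\ip{w}{z(w)}\ge0$ for all $w\in W$, then $\E_{\nu_i}[z(w)]\ge-\eps\one$ for some $i$.
\end{lemma}

\begin{lemma}\label{lem:hinge}
For every tensor $\Pf$, vector $v\in\R^k_+$ and $t>0$, there is a lottery $\pi$ such that
\[
\sum_jv_j\big(t-\Pf^j(\pi,\pi')\big)_+\le\frac{t^2}2\|v\|_1\qquad\text{for all }\pi'\in\Delta_d .
\]
\end{lemma}

\paragraph{Upper bound.} The uniform mixture of von Neumann winners of the $k$ individual criteria wins with probability at least $1/(2k)$ along each criterion. This settles the case $\theta\le1/(2k)$. Now let $\theta>1/(2k)$.

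Suppose first that $\theta\ge1/4$. Apply Lemma~\ref{lem:field} with $r=k$ and $\eps=\frac12-\theta$. For $w\in W$, let $\pi_w$ be a von Neumann winner of $\Pf(w/\|w\|_1)$, with $\pi_0$ arbitrary. For each $\pi'$, the map $z(w)=\A(\pi_w,\pi')$ satisfies the hypothesis of the lemma. So the lotteries $\E_{\nu_i}[\pi_w]$ form a $Q_\theta$-menu. Since $\eps\le\frac14$, we have $\log(1/\eps)\le2\log\frac1{1-2\theta}$, as required.

Suppose next that $\theta<1/4$. Put $s:=\lfloor1/(4\theta)\rfloor\ge1/(8\theta)$. Split the criteria into groups $J_1,\dots,J_r$ of size at most $s$, where $r=\lceil k/s\rceil\le10\theta k$. Apply Lemma~\ref{lem:field} in dimension $r$ with $\eps=1/4$. For $w\in W$, let $\pi_w$ be given by Lemma~\ref{lem:hinge}, with $t=1/s$ and $v_j=w_l$ for $j\in J_l$. Given $\pi'$, define
\[
z_l(w):=\min\Big\{1,\ s\min_{j\in J_l}\Pf^j(\pi_w,\pi')\Big\}-\frac12 .
\]
Then
\[
\sum_lw_l\big(\tfrac12-z_l(w)\big)\le s\sum_jv_j\big(t-\Pf^j(\pi_w,\pi')\big)_+\le s\cdot\frac{t^2}2\cdot s\|w\|_1=\tfrac12\|w\|_1,
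\]
so $\ip{w}{z(w)}\ge0$. Hence $\E_{\nu_i}[z]\ge-\frac14\one$ for some $i$. The lottery $\E_{\nu_i}[\pi_w]$ then beats $\pi'$ with probability at least $1/(4s)\ge\theta$ along every criterion. Thus $\log M(Q_\theta)\le C\theta k$, and the claim follows from $2\theta\le\log\frac1{1-2\theta}$.

\paragraph{Lower bound.} We use utility tensors. Suppose first that $\theta\le3/8$, so that $\log\frac1{1-2\theta}\le4\theta$. Take as objects the $r$-element subsets $R\subseteq[k]$, with $g_j(R)=\frac12\mathbb I[j\in R]$. Let $\mu_j$ be the probability that a set drawn from $\pi$ contains $j$. For $j\in R$, we have $\Pf^j(\pi,R)=\mu_j/2$. So $\pi$ can answer only subsets of $\{j:\mu_j\ge2\theta\}$. This set has at most $r/(2\theta)$ elements, because $\sum_j\mu_j=r$. Counting subsets gives $M(Q_\theta)\ge(2\theta k/r)^r$. The choice $r=1$ gives $M(Q_\theta)\ge2$. If $\theta k\ge1$, the choice $r=\lfloor\theta k\rfloor$ gives $M(Q_\theta)\ge2^r$. In either case, $\log_2M(Q_\theta)\ge\theta k/2$.

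Suppose next that $\eps=\frac12-\theta\le\frac18$. Let $r=\lfloor k/2\rfloor$, and take objects $s\in\{0,1\}^r$ with $g_{2i-1}(s)=-g_{2i}(s)=s_i/2$; any remaining criterion is constant. A lottery answers another only if their means differ by at most $2\eps$ in each coordinate. Comparing volumes in $[0,1]^r$ gives $M(Q_\theta)\ge(4\eps)^{-r}\ge(1-2\theta)^{-k/6}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:field}}

Choose $\eta\in[\eps/6,\eps/3]$ such that $1/(2\eta)$ is an integer. Put $n:=r/\eta$ and
\[
K:=\{v\in\R^r_+:\|v\|_1\le n\},\qquad W:=\{w\in\Z^r_+:\|w\|_1\le n+r\}.
\]
Then $|W|=\binom{n+2r}{r}\le(C/\eps)^r$. For $v\in K$, let $\nu_v$ be the law of the point of $W$ obtained by rounding the coordinates of $v$ to adjacent integers, independently and without bias.

Fix a map $z$ as in the statement, and put $F(v):=\E_{\nu_v}[z(w)]$. This function is continuous on $K$ and multilinear on each unit cell of the lattice. Since $\|v-w\|_1\le r$ under $\nu_v$, the hypothesis gives
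\begin{equation}\label{eq:walras}
\ip{v}{F(v)}\ge-r/2 .
\end{equation}
Let $x_+$ and $x_-$ denote the positive and negative parts of a vector, so that $x=x_+-x_-$. On the compact convex set $X:=\{x\in[-1,\infty)^r:x_+\in K\}$, define the Lipschitz map
\[
\Phi(x):=x_--F(x_+).
\]

\emph{Step 1: The image of $\Phi$ contains the cube $[\eta,2\eta]^r$.} Fix $\beta$ in this cube. By Brouwer's theorem, some $v\in K$ equals the Euclidean projection of $v-F(v)-\beta$ onto $K$. Equivalently,
\[
\ip{F(v)+\beta}{v'-v}\ge0\qquad\text{for all }v'\in K .
\]
Taking $v'=0$ and using~\eqref{eq:walras} gives $\eta\|v\|_1\le r/2$, so $\|v\|_1<n$. We may therefore vary each coordinate of $v'$ separately. This shows that $F(v)+\beta\ge0$, with equality in every coordinate where $v_j>0$. Also $F(v)+\beta\le\one$. Hence $x:=v-(F(v)+\beta)$ lies in $X$, has $x_+=v$, and satisfies $\Phi(x)=\beta$.

\emph{Step 2: A Jacobian bound that does not depend on $z$.} Let $x$ be an interior point of $X$ with no integer coordinate. Put $J:=\{j:x_j>0\}$, and for $j\in J$ let $p_j$ be the fractional part of $x_j$. For $j\notin J$, the $j$-th column of the Jacobian $\nabla\Phi(x)$ is minus the $j$-th standard basis vector. So $|\det\nabla\Phi(x)|=|\det(\partial_jF_i)_{i,j\in J}|$.

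Under $\nu_{x_+}$, the variables $\xi_j:=(w_j-x_j)/\sqrt{p_j(1-p_j)}$, $j\in J$, are orthonormal. By multilinearity,
\[
\sqrt{p_j(1-p_j)}\ \partial_jF_i(x_+)=\E[z_i(w)\,\xi_j].
\]
By Bessel's inequality, each row of this rescaled matrix has Euclidean norm at most one. Hadamard's inequality then gives
\[
|\det\nabla\Phi(x)|\le\psi(x):=\prod_{j\in J}\big(p_j(1-p_j)\big)^{-1/2}.
\]
The integral of $\psi$ over a unit cell is at most $4^r$, and $X$ is covered by at most $|W|$ cells.

Let $G:=\Phi^{-1}([\eta,2\eta]^r)$. For a Lipschitz map, the area formula gives $\mathrm{vol}\,\Phi(G)\le\int_G|\det\nabla\Phi|$. By Step 1, it follows that $\int_G\psi\ge\eta^r$. Moreover, every $x\in G$ satisfies $F(x_+)=x_--\Phi(x)\ge-2\eta\one$. Thus, if $x$ is drawn from $X$ with density proportional to $\psi$, then
\begin{equation}\label{eq:smallball}
\Pr\big\{\E_{\nu_{x_+}}[z]\ge-2\eta\one\big\}\ \ge\ \kappa:=\frac{(\eta/4)^r}{|W|}.
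\end{equation}

\emph{Step 3: One list for all $z$.} The law of $x$ does not depend on $z$. There are at most $(1+1/\eta)^{r|W|}$ admissible maps $z$ with values in $(\eta\Z)^r$. Draw
\[
m:=1+\big\lceil\kappa^{-1}r|W|\log(1+1/\eta)\big\rceil
\]
independent copies of $x$, and list the distributions $\nu_{x_+}$. Then $\log m\le Cr\log(1/\eps)$. By a union bound, with positive probability the event in~\eqref{eq:smallball} occurs at least once for each of these maps. Fix such a list.

Given a general admissible $z$, round each value \emph{up} to a multiple of $\eta$. The rounded map is admissible, because $W\subset\R^r_+$ and $\frac12\in\eta\Z$. Some listed distribution therefore satisfies $\E[z]\ge-3\eta\one\ge-\eps\one$. \qed

\subsubsection{Proof of Lemma~\ref{lem:hinge}}

Let $\ell(\pi,\pi')$ denote the left-hand side of the claimed inequality. It is convex in $\pi'$, so it suffices to treat single objects $y$. By Kakutani's theorem, some lottery $\pi$ is supported on the maximizers of $y\mapsto\ell(\pi,y)$. For this lottery, $\max_y\ell(\pi,y)=\sum_y\pi_y\ell(\pi,y)$.

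Fix $j$, let $Y:=\{y:\Pf^j(\pi,y)<t\}$, and put $\alpha:=\pi(Y)$. Since $\Pf^j(x,y)+\Pf^j(y,x)=1$, we have
\[
\sum_y\pi_y\big(t-\Pf^j(\pi,y)\big)_+\le t\alpha-\sum_{x,y\in Y}\pi_x\pi_y\Pf^j(x,y)=t\alpha-\frac{\alpha^2}2\le\frac{t^2}2 .
\]
Multiplying by $v_j$ and summing over $j$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:active}}

\subsubsection{Proof of part (a)}

Let $W$ be the net of Lemma~\ref{lem:net}. By Lemma~\ref{lem:menu}, it suffices to learn lotteries that satisfy~\eqref{eq:approx}. We use the sparring method, as in~\cite{DHSSZ15}. Against adaptively chosen rewards in $[0,1]^d$, the bandit algorithm Exp3.P has regret at most $C\sqrt{dT\log(d/\delta')}$ after $T$ rounds, with probability at least $1-\delta'$~\cite[Theorem~3.2]{BCB12}.

Fix $u\in W$. In round $t$, two independent copies of Exp3.P choose objects $x_t$ and $y_t$. We compare these along a criterion drawn from $u$, and give reward one to the winner. Equivalently, the two copies receive $X_t(x_t,y_t)$ and $1-X_t(x_t,y_t)$, where $X_t$ is a fresh Bernoulli matrix with mean $\Pf(u)$. Adding the two regret bounds gives
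\[
\max_x\sum_tX_t(x,y_t)-\min_y\sum_tX_t(x_t,y)\le C\sqrt{dT\log(d/\delta')}.
\]
Let $\pi_u$ and $\pi'_u$ be the empirical distributions of $(x_t)$ and $(y_t)$. Apply the Azuma--Hoeffding inequality to each of the $2d$ sums. With total probability at least $1-3\delta'$, we obtain
\[
\max_x\ip{u}{\A(x,\pi'_u)}-\min_y\ip{u}{\A(\pi_u,y)}\le C\sqrt{d\log(d/\delta')/T}.
\]
The first term is nonnegative by skew-symmetry. Hence~\eqref{eq:approx} holds after $Cd\log(d/\delta')/h(u)^2$ rounds. Take $\delta'=\delta/(3|W|)$ and sum over $u$. By Lemma~\ref{lem:net}, we have $\sum_uh(u)^{-2}\lesssim N/\eps^2$ and $|W|\lesssim\eps^{-(k-1)}$, which gives the claim. \qed

\subsubsection{Proof of part (b)}

Let $U$ and $D$ be as in Appendix~\ref{app:lower}, and put $\gamma:=24\eps$, so that $3\gamma\le1/4$. Choose $C_k$ so that $d\ge4|U|$.

\paragraph{The instances.} For each $u\in U$, create a block of $L:=\lfloor d/(2|U|)\rfloor$ \emph{candidates}. Add one \emph{referee} $o$, and call the remaining objects \emph{challengers}. There are at least $d/4$ candidates and at least $d/4$ challengers. Independently for each $u$, choose a candidate $x_u$ of block $u$ and a challenger $y_u$ uniformly at random. Define
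\[
\begin{array}{ll}
\A(x,x')=\frac14D(u,v)&\text{for candidates $x$ in block $u$ and $x'$ in block $v$},\\[2pt]
\A(o,y)=\gamma\one&\text{for every challenger $y$},\\[2pt]
\A(x,o)=2\gamma\one&\text{for every candidate $x$},\\[2pt]
\A(y_u,x)=3\gamma\one&\text{for every candidate $x\ne x_u$ in block $u$}.
\end{array}
\]
All entries not determined by these rules and skew-symmetry are zero.

\paragraph{A menu reveals the hidden candidates.} Let $q_u$ be uniform on $\{x_u,y_u,o\}$, and consider the function $3\ip{u}{\A(\cdot,q_u)}$. It equals $2\gamma$ at $x_u$. It equals $-\gamma$ at the referee, at every challenger, and at every other candidate of block $u$. By~\eqref{eq:D}, it is at most $2\gamma-75k\eps\le-\gamma$ at the candidates of other blocks. If $\pi$ answers $q_u$, then
\[
-2\eps\le\ip{u}{\A(\pi,q_u)}\le\gamma\big(\pi(x_u)-\tfrac13\big),
\]
and so $\pi(x_u)\ge1/4$. Call an object \emph{heavy} if some returned lottery gives it mass at least $1/4$. There are at most $d/200$ heavy objects, and when the algorithm succeeds, every $x_u$ is heavy.

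\paragraph{Reduction to one block.} Let $n_u$ be the number of comparisons between block $u$ and the challengers, and let $m_u$ be the number of heavy objects in block $u$. Put $T:=12n/|U|$. For $u$ uniform on $U$, Markov's inequality gives
\[
\Pr\{n_u>T\}\le\frac1{12}\qquad\text{and}\qquad\Pr\{m_u>L/4\}\le\frac{4\cdot d/200}{|U|L}\le\frac1{12}.
\]
Hence there is a fixed $u$ for which the event
\[
\mathcal E:=\{x_u\text{ is heavy},\ n_u\le T,\ m_u\le L/4\}
\]
has probability at least $1/2$. Halt the algorithm with no output if it is about to make $n_u$ exceed $T$. This does not change the probability of $\mathcal E$.

Let $\mathbb P_1$ be the joint law of the hidden choices and the run of the halted algorithm. Let $\mathbb P_0$ be the same law when the entries $\A(y_u,x)$ for $x$ in block $u$ are reset to zero. Under $\mathbb P_0$, the run is independent of $(x_u,y_u)$. Therefore $\mathbb P_0(\mathcal E)\le1/4$, and the expected number of comparisons between block $u$ and $y_u$ is at most $4T/d$. Only these comparisons have different laws under the two measures, and each contributes at most $\mathrm{KL}(\mathsf{Ber}(\frac12)\,\|\,\mathsf{Ber}(\frac12+3\gamma))\le24\gamma^2$ to the divergence. Pinsker's inequality and the chain rule give
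\[
\frac18\le2\big(\mathbb P_1(\mathcal E)-\mathbb P_0(\mathcal E)\big)^2\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\frac{96\,\gamma^2T}{d}.
\]
Thus $n=T|U|/12\ge c\,d|U|/\eps^2\gtrsim dN/\eps^2$. \qed

\begin{thebibliography}{KMNPTG26}

\bibitem[ABH11]{ABH11} J.~Abernethy, P.~L. Bartlett, and E.~Hazan. Blackwell approachability and no-regret learning are equivalent. In \emph{COLT}, 2011.

\bibitem[ABB15]{ABB15} H.~Aziz, F.~Brandl, and F.~Brandt. Universal Pareto dominance and welfare for plausible utility functions. \emph{Journal of Mathematical Economics}, 60, 2015.

\bibitem[BL87]{BL87} I.~B\'ar\'any and J.~Lehel. Covering with Euclidean boxes. \emph{European Journal of Combinatorics}, 8, 1987.

\bibitem[BF81]{BF81} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1981.

\bibitem[BC10]{BC10} D.~Bertsimas and C.~Caramanis. Finite adaptability in multistage linear optimization. \emph{IEEE Transactions on Automatic Control}, 55, 2010.

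\bibitem[BPBDW20]{BPBDW20} K.~Bhatia, A.~Pananjady, P.~L. Bartlett, A.~D. Dragan, and M.~J. Wainwright. Preference learning along multiple criteria: A game-theoretic perspective. In \emph{NeurIPS}, 2020. Extended version: arXiv:2105.01850.

\bibitem[Bla56]{Bla56} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6, 1956.

\bibitem[BCB12]{BCB12} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5, 2012.

\bibitem[CLRVW25]{CLRVW25} M.~Charikar, A.~Lassota, P.~Ramakrishnan, A.~Vetta, and K.~Wang. Six candidates suffice to win a voter majority. arXiv:2411.03390.

\bibitem[CRW25]{CRW25} M.~Charikar, P.~Ramakrishnan, and K.~Wang. Approximately dominating sets in elections. arXiv:2504.20372.

\bibitem[CLXH26]{CLXH26} J.~Cheng, S.~Lai, T.~Xie, and X.~Huang. Multi-objective dueling bandits for fixed-confidence Pareto set identification. arXiv:2612.43351.

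\bibitem[Deb56]{Deb56} G.~Debreu. Market equilibrium. \emph{Proceedings of the National Academy of Sciences}, 42, 1956.

\bibitem[DHSSZ15]{DHSSZ15} M.~Dud\'ik, K.~Hofmann, R.~E. Schapire, A.~Slivkins, and M.~Zoghi. Contextual dueling bandits. In \emph{COLT}, 2015.

\bibitem[Fis84]{Fis84} P.~C. Fishburn. Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies}, 51, 1984.

\bibitem[KWHSCP26]{KWHSCP26} H.~Khalaf, S.~L. Wang, D.~Halpern, I.~Shapira, F.~P. Calmon, and A.~D. Procaccia. Robust AI evaluation through maximal lotteries. arXiv:2602.21297.

\bibitem[KMNPTG26]{KMNPTG26} C.~W. Kim, J.~Moondra, R.~Nahavandi, A.~Perrault, M.~Tambe, and S.~Gupta. Many preferences, few policies: Compact portfolios for multi-objective LLM alignment. arXiv:2604.04144.

\bibitem[Kur24]{Kur24} J.~Kurtz. Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630.

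\bibitem[PY00]{PY00} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}, 2000.

\bibitem[SAR26]{SAR26} L.~T. Shan, J.~Ai, and Z.~Ren. Beyond scalar leaderboards: Adaptive sampling for Pareto frontier identification in multi-objective LLM arenas. arXiv:2610.27447.

\bibitem[WDSY26]{WDSY26} T.~Wegel, F.~Di~Gennaro, G.~So, and F.~Yang. Hedging on the frontier: Learning new tasks with few samples. arXiv:2605.30997.

\bibitem[ZZGYSW26]{ZZGYSW26} J.~Zhang, L.~Zhang, K.~Grimes, Z.~Yu, G.~Swamy, and Z.~S. Wu. Back to Blackwell: Closing the loop on intransitivity in multi-objective preference fine-tuning. arXiv:2602.19041.

\end{thebibliography}
\end{document}
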